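\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\naww}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\code}[1]{\langle #1 \rangle}
\newcommand{\true}{\mathrm{tt}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\Vis}{\mathit{Vis}}
\newcommand{\err}{\mathit{err}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\out}{\mathit{out}}
\newcommand{\view}{\mathit{view}}
\newcommand{\asg}{\mathit{set}}
\newcommand{\heading}[1]{\medskip\noindent\underline{#1}.}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Model Checking $ATL^*$ on \CGS:\\ A Reduction without Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We give a simpler proof of the theorem of Belardinelli, Dima, Boureanu and
Malvone~\cite{BDBM19} that model checking $ATL^*$ (resp.~$ATL$) on finite,
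explicitly given iCGS reduces in polynomial time to the same problem on \CGS.
One argument covers both logics, perfect-recall and positional strategies, and
the objective and subjective interpretations.

The reduction in~\cite{BDBM19}, like an earlier one for shared propositional
control~\cite{BGH17}, splits each transition into two turns and doubles the
next operators: the agents record their actions, then an environment computes
the successor. A proof along these lines must match paths and strategies that
run at different speeds, and allow for agents who now observe their own recorded
actions. It must also treat nested formulas at the intermediate
states.\footnote{Doubling alone does not do this. If $a$ can always decide
whether $p$ holds next, then $\naww{\emptyset}G\naww{a}Xp$ is true. But
$\naww{a}XXp$ fails at an intermediate state where $a$ has just decided against
$p$.}

None of these tasks arises below. Our environment \emph{guesses} the joint action
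while the agents play it, so one step simulates one step and no temporal operator
changes. An agent acts by \emph{showing} an atom to the environment, which does
not affect her own view, so she keeps exactly her old observations and
strategies. A wrong guess counts in favour of the coalition, and monotonicity
shows that this is harmless. We keep from~\cite{BDBM19} the environment agent and
the atoms for actions and indistinguishability classes. Guessing first and
checking later is a standard device, as in prophecy variables~\cite{AL91}. Our
treatment of wrong guesses follows the weak semantics of truncated
paths~\cite{EFH03}.

\heading{Structures \& formulas}
Let $\M=\langle Ag,\{Act_a\}_{a\in Ag},S,S_0,P,\tau,\{\sim_a\}_{a\in Ag},
\pi\rangle$ be a finite iCGS, with labelling $\pi:S\to 2^{AP}$. The set
$P(s,a)\subseteq Act_a$ of enabled actions is non-empty and depends only on the
class $[s]_a$ of $s$ under the equivalence $\sim_a$. The successors
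$\tau(s,\alpha)$, for the joint actions $\alpha$ enabled at $s$, are given as a
table. A \emph{history} is a finite non-empty path, and $\sim_a$ extends
pointwise to histories of equal length. A \emph{strategy} for $a$ maps each
finite non-empty sequence of $\sim_a$-classes to an action enabled in the last
class. It is \emph{positional} if it depends on that class only.

Let $h=h_0\dots h_i$ be a history, and let $F$ consist of one strategy for each
agent in $A\subseteq Ag$. The set $\out(h,F)$ of \emph{outcomes} consists of the
infinite paths $\lambda$ with $\lambda_{\le i}=h$ whose steps from position $i$
on result from joint actions in which $A$ follows $F$. This is the
\emph{objective} interpretation. The \emph{subjective} one also admits
$\lambda_{\le i}\sim_a h$ for some $a\in A$.

After negations are pushed through the path operators, which takes linear time,
the formulas of $ATL^*$ are
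\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid
\naww{A}\psi(\varphi_1,\dots,\varphi_n),
\]
where $\psi$ is built from its arguments by the monotone operators
$\wedge,\vee,X,G,U$ and $R$ (release). In $ATL$, $\psi$ is a single temporal
operator. An atom holds at $h$ if it labels $h_i$. The formula
$\naww{A}\psi(\varphi_1,\dots,\varphi_n)$ holds at $h$ if, for some $F$, every
$\lambda\in\out(h,F)$ satisfies $\psi$ at position $i$, where the arguments are
evaluated at position $j$ on the history $\lambda_{\le j}$. This is the
\emph{history-based} semantics. In the \emph{state-based} one, $h$ is first cut
down to its last state. We write $\M\models\varphi$ if $\varphi$ holds at every
initial state. From now on, fix any one of these variants, with all strategies
(perfect recall) or with positional strategies only.

A \CGS~\cite{BBDM19,BBDM22} is an iCGS specified by guarded commands. Its atoms
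are partitioned into sets $V_b$. Agent $b$ controls each $v\in V_b$ and the
\emph{visibility atoms} $\vis(v,c)$ for $c\ne b$, while $\vis(v,b)$ is always
true. A state $q$ is any valuation of these variables, and is labelled by its
true ordinary atoms. The \emph{view} of $b$ in $q$ is the set
$\Vis(q,b)=\{v\mid \vis(v,b)\text{ is true in }q\}$, together with the values of
its members, and $q\sim_b r$ means that $b$ has the same view in $q$ and $r$. A
command $g\rightsquigarrow u$ of $b$ has a Boolean guard $g$ over ordinary atoms
and the atoms $\vis(v,b)$, and an assignment $u$ of truth values to variables
that $b$ controls. It is enabled if $g$ is true and the ordinary atoms of $g$ are
visible to $b$. An initial state results from one \texttt{init} command per
agent. In a transition, each agent executes one enabled \texttt{update} command,
and unassigned variables keep their values.

We now construct a \CGS\ $\Delta$ from $\M$.

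\heading{Agents \& atoms}
The agents of $\Delta$ are $Ag'=Ag\cup\{e\}$, where $e$ is the environment. Below,
$a$ ranges over $Ag$ and $b$ over $Ag'$. We may assume that the sets $Act_a$ are
disjoint. Let $J$ be the set of joint actions that occur in the table of $\tau$.
Using distinct fresh atoms, put $O_a=\{p_{[s]_a}\mid s\in S\}$ and
\begin{align*}
V_a&=\{p_x\mid x\in Act_a\}\cup\{\err_a\},\\
V_e&=AP\cup\{p_{s,\alpha}\mid s\in S,\ \alpha\in J\}\cup
      \textstyle\bigcup_a O_a\cup\{\err_e\}.
\end{align*}
For $s\in S$ and $\alpha\in J$, the \emph{code} $\code{s,\alpha}$ is the state of
$\Delta$ in which
\begin{itemize}
\item the true ordinary atoms are those of $\pi(s)$, the atom $p_{s,\alpha}$, and
      $p_{[s]_a}$ for each $a$;
\item each $a$ sees exactly $V_a\cup O_a$, and $e$ sees exactly
      $V_e\cup\{p_{\alpha_a}\mid a\in Ag\}$.
\end{itemize}
Think of $s$ as the current state and of $\alpha$ as the latest joint action.

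For a code $q$, let $\view_b(q)$ be the conjunction of the literals true in $q$
over all atoms $\vis(v,b)$ and all members of $\Vis(q,b)$. A command of $b$ with
this guard is enabled exactly at the states $r\sim_b q$. Let $\asg_b(q)$ assign to
every variable controlled by $b$ its value in $q$.

\heading{Guarded commands of \texttt{init}-type}
Fix any $\alpha^0\in J$.
\begin{enumerate}
\item For each $s\in S_0$, every agent $b$ has the command
\[
\true\rightsquigarrow\asg_b(\code{s,\alpha^0}).
\]
\end{enumerate}
Only the command of $e$ depends on $s$, so the initial states of $\Delta$ are the
codes $\code{s,\alpha^0}$ with $s\in S_0$.

\heading{Guarded commands of \texttt{update}-type}
Identical commands count as one.
\begin{enumerate}
\setcounter{enumi}{1}
\item For each code $\code{s,\alpha}$ and each joint action $\beta$ enabled at
$s$, every agent $b$ has the command
\[
\view_b(\code{s,\alpha})\rightsquigarrow\asg_b(\code{\tau(s,\beta),\beta}).
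\]
\item When none of these is enabled, $b$ raises an alarm:
\[
\mathit{else}\rightsquigarrow\err_b:=\true.
\]
\end{enumerate}
Since a guard can read visible atoms only, item~3 abbreviates several commands.
For each set $W$ that $b$ sees in some code, one guard says that $b$ sees exactly
$W$ and that $\view_b(q)$ fails for all codes $q$ with $\Vis(q,b)=W$. One more
guard says that the set seen by $b$ is none of these $W$.

Thus every agent has an enabled command in every state. There are polynomially
many variables and $|S||J|$ codes, so the specification of $\Delta$ can be written
in polynomial time. Put
\[
\bad=\bigvee_{b\in Ag'}\naww{b}X\,\err_b .
\]

\begin{lemma}\label{lem}
The following hold in $\Delta$.
\begin{enumerate}
\item[(a)] For $a\in Ag$, $\code{s,\alpha}\sim_a\code{t,\beta}$ iff $s\sim_a t$.
The commands of $a$ enabled at $\code{s,\alpha}$ correspond one-to-one to the
actions $x\in P(s,a)$, where the command for $x$ shows $p_x$ to $e$.
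\item[(b)] If the agents in $Ag$ play $\beta$ at $\code{s,\alpha}$, then some
enabled command of $e$ leads to $\code{\tau(s,\beta),\beta}$, and none leads to
any other code.
\item[(c)] Every successor of a non-code is a non-code, and $\bad$ holds at a
history iff its last state is a non-code.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $\code{s,\alpha}$, agent $a$ sees $V_a\cup O_a$, where only $p_{[s]_a}$ is
true. This gives the first claim. Her enabled commands are therefore those of
item~2 built from states in $[s]_a$. They share one guard, and their assignments
differ only in the atom $p_{\beta_a}$ shown to $e$, where $\beta_a$ ranges over
$P(s,a)$.

(b) Since $e$ sees $p_{s,\alpha}$, its options are the assignments
$\asg_e(\code{\tau(s,\beta'),\beta'})$ for the guesses $\beta'$ enabled at $s$.
In the next state $p_{\tau(s,\beta'),\beta'}$ is true, and the action atoms shown
to $e$ are those of $\beta$. This state is $\code{\tau(s,\beta),\beta}$ if
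$\beta'=\beta$, and is a non-code otherwise.

(c) Suppose that each agent's view in a state $r$ is her view in some code, and
take a code $q\sim_e r$. Then $r$ and $q$ agree on $V_e$ and on all $\vis(v,e)$.
For each $a$ they also agree on $V_a$ and on all $\vis(v,a)$, because these values
are determined by the view of $a$ and are the same in all codes. Hence $r=q$.

So at a non-code $r$ some agent $b$ can only raise her alarm, and the same is true
at every state $\sim_b$-equivalent to $r$. Thus $\bad$ holds, and every successor
of $r$ satisfies $\err_b$ and is a non-code. At a code only the commands of item~2
are enabled. They make every $\err_b$ false, so $\bad$ fails.
\end{proof}

\begin{theorem}\label{thm}
Under each of the semantics above, model checking $ATL^*$ (resp.~$ATL$) on finite,
explicitly given iCGS reduces in polynomial time to model checking $ATL^*$
(resp.~$ATL$) on \CGS.
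\end{theorem}

\begin{proof}
Let the translation $\varphi\mapsto\varphi'$ fix atoms, commute with $\neg$ and
$\wedge$, and satisfy
\[
\bigl(\naww{A}\psi(\varphi_1,\dots,\varphi_n)\bigr)'=\naww{A}\psi',
\quad\text{where }
\psi'=\psi(\bad\vee\varphi_1',\dots,\bad\vee\varphi_n').
\]
It takes polynomial time and maps $ATL$ into $ATL$.

Call a finite or infinite path $\lambda$ of $\Delta$ \emph{proper} if it consists
of codes. Its \emph{projection} $\bar\lambda$ replaces each $\code{s,\alpha}$ by
$s$, and is a path of $\M$ by Lemma~\ref{lem}(b). We prove by induction on
$\varphi$ that, for every proper history $h=h_0\dots h_i$,
\[
(\M,\bar h)\models\varphi\quad\text{iff}\quad(\Delta,h)\models\varphi'.
\]
At the initial states, this says that $\M\models\varphi$ iff
$\Delta\models\varphi'$. Atoms and Boolean connectives are immediate, so let
$\varphi=\naww{A}\psi(\varphi_1,\dots,\varphi_n)$. In the state-based semantics we
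may take $i=0$.

\emph{Proper outcomes.}
By Lemma~\ref{lem}(a), the agents of $A$ have the same classes and the same
choices on codes as in $\M$. So each joint strategy $F$ for $A$ in $\Delta$
restricts to one, $\bar F$, in $\M$, and every joint strategy for $A$ in $\M$ is
such a restriction. The same holds for positional strategies.

By (a) and (b), the proper paths in $\out(h,F)$ project into
$\out(\bar h,\bar F)$. Conversely, take a path in $\out(\bar h,\bar F)$. Lift its
prefix up to position $i$ to $h$ if that prefix is $\bar h$. Otherwise lift it in
any way using (b); by (a), the lift is $\sim_a$-equivalent to $h$ for some
$a\in A$. Now lift the later steps by (b), using joint actions that witness that
the path follows $\bar F$. The result is a proper path in $\out(h,F)$.

By (c), $\bad$ is false along proper paths. The induction hypothesis therefore
gives that $(\M,\bar h)\models\varphi$ iff, for some $F$, all \emph{proper} paths
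in $\out(h,F)$ satisfy $\psi'$ at $i$.

\emph{Other outcomes.}
It remains to see that, for such an $F$, every other $\lambda\in\out(h,F)$ also
satisfies $\psi'$ at $i$. Let $\lambda_k$ be its first non-code. Take the proper
history $\lambda_{\le k-1}$ if $k>i$, and $h$ otherwise, and extend it by (b) to a
proper path $\mu\in\out(h,F)$. At positions $j$ with $i\le j<k$, the paths
$\lambda$ and $\mu$ have the same history. At positions $j\ge k$, $\bad$ holds on
$\lambda$, by (c). So from $i$ on, each argument $\bad\vee\varphi_m'$ holds on
$\lambda$ wherever it holds on $\mu$. Since $\psi$ is monotone and $\mu$ satisfies
$\psi'$ at $i$, so does $\lambda$.
\end{proof}

Dima and \c{T}iplea~\cite[Section~3]{DT11} proved that it is undecidable whether
$\naww{\{1,2\}}G\,\mathit{ok}$ holds at a given state of a finite three-agent
iCGS, in the objective, state-based semantics with perfect recall. Take as the only
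initial state a fresh copy of the given state, which every agent distinguishes from
all other states. This does not change the answer. As the formula has no nested
modality, the answer is now the same in all our perfect-recall variants.
Theorem~\ref{thm} thus yields:

\begin{corollary}
With perfect recall, model checking $ATL^*$ (resp.~$ATL$) on \CGS\ is undecidable,
already for four agents.
\end{corollary}

Finally, for positional strategies in the subjective, state-based semantics,
Theorem~\ref{thm} transfers the known lower bounds from iCGS to \CGS:
PSPACE-hardness for $ATL^*$~\cite{Sch04} and $\Delta^P_2$-hardness for
$ATL$~\cite{JD06}. A reduction in this direction gives no upper bounds for \CGS,
and we claim none.

\begin{thebibliography}{9}

\bibitem{AL91}
M.~Abadi and L.~Lamport.
\newblock The existence of refinement mappings.
\newblock {\em Theoretical Computer Science}, 82(2):253--284, 1991.

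\bibitem{BBDM19}
F.~Belardinelli, I.~Boureanu, C.~Dima, and V.~Malvone.
\newblock Verifying strategic abilities in multi-agent systems with private-data
sharing.
\newblock In {\em AAMAS 2019}, pages 1820--1822, 2019.

\bibitem{BBDM22}
F.~Belardinelli, I.~Boureanu, C.~Dima, and V.~Malvone.
\newblock Model checking strategic abilities in information-sharing systems.
\newblock arXiv:2204.08896, 2022. See Definitions 6--8.

\bibitem{BDBM19}
F.~Belardinelli, C.~Dima, I.~Boureanu, and V.~Malvone.
\newblock Model checking $ATL^*$ on vCGS.
\newblock arXiv:1903.04350, 2019.

\bibitem{BGH17}
F.~Belardinelli, U.~Grandi, A.~Herzig, D.~Longin, E.~Lorini, A.~Novaro, and
L.~Perrussel.
\newblock Relaxing exclusive control in Boolean games.
\newblock In {\em TARK 2017}. arXiv:1707.08736.

\bibitem{DT11}
C.~Dima and F.~L. \c{T}iplea.
\newblock Model-checking ATL under imperfect information and perfect recall
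semantics is undecidable.
\newblock arXiv:1102.4225, 2011.

\bibitem{EFH03}
C.~Eisner, D.~Fisman, J.~Havlicek, Y.~Lustig, A.~McIsaac, and D.~Van~Campenhout.
\newblock Reasoning with temporal logic on truncated paths.
\newblock In {\em CAV 2003}, pages 27--39, 2003.

\bibitem{JD06}
W.~Jamroga and J.~Dix.
\newblock Model checking abilities under incomplete information is indeed
$\Delta^P_2$-complete.
\newblock In {\em EUMAS 2006}, 2006.

\bibitem{Sch04}
P.-Y. Schobbens.
\newblock Alternating-time logic with imperfect recall.
\newblock {\em Electronic Notes in Theoretical Computer Science}, 85(2):82--93,
2004.

\end{thebibliography}

\end{document}
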